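# A Short Proof of the No-Bloat Theorem of Genetic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The no-bloat theorem of Amil, Bredeche, Gagné, Gelly, Schoenauer and Teytaud says that a size limit combined with a parsimony penalty makes Genetic Programming (GP) consistent without needless code growth. Its proof rests on the uniform deviation inequalities of Devroye and of Alexander. This paper gives a short, self-contained proof that uses neither. The test cases are hidden in a square table, following an idea of Catoni, and one sum is averaged in two ways. All parts of the theorem then follow from a single inequality, with the original constants. It is also shown that the almost-sure part is false as printed. It is proved here with a reversed hypothesis restored, and with a minimality condition that is shown to be necessary for exact convergence of the program size.

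**Key words:** Code bloat; Universal consistency; VC-dimension; Parsimony pressure.

## 1 Introduction

This paper concerns two guarantees that one would like from GP as the number of test cases grows. The error rate should approach the best possible one, and the program should not become more complex than the problem requires. Amil et al. [2, Theorem 3.1] give conditions for both. Our aim is to prove their theorem from first principles, as simply as possible.

The rest of this section reviews earlier work and describes the results. Section 2 establishes the only probabilistic estimate that we need, and Section 3 deduces the theorem. Section 4 justifies the corrections made to its statement, and Section 5 concludes. Two elementary lemmas are proved in Appendix A.

### 1.1 Code Bloat and Statistical Learning

Size limits [12] and penalized fitness [19] are the traditional remedies for bloat. Gelly et al. [8, 9] analyzed them through the Vapnik-Chervonenkis (VC) dimension [18], and [2] continues that work. More recently, Nomura et al. [13] have bounded the generalization error of expression trees under a fixed size budget.

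Passing from a bound on the estimation error to a guarantee for a penalized minimizer is a standard step (see e.g. [3]). The work in the no-bloat theorem lies in the bound itself, for which three approaches are relevant:

- The *uniform deviation* approach is that of [2], which quotes the inequalities of Devroye [6], [7, Theorem 12.8] and Alexander [1]. The first would suffice. Its proof combines a symmetrization lemma, a random permutation of an enlarged sample, Sauer's lemma, and Hoeffding's inequality for sampling without replacement.
- The *Rademacher* approach combines the bounded differences inequality, symmetrization, a maximal inequality, and Sauer's lemma. It produces a sum of square roots, and so does not directly give the bound stated in [2].
- The *shadow sample* approach of Catoni [4], [5, Section 3.3] gives each test case several unobserved companions, exchanges it with them, and removes the companions by convexity. The same table of examples appears as the supersample of [17] and [10].

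The third approach is the closest to ours, and the table and the convexity step are borrowed from it. Comparing two classifiers through the difference of their losses is also classical (see the relative bounds of [5]). Our contribution is to apply these ideas directly to the penalized error of the selected program. With a square table, and an exponential parameter equal to the deviation being bounded, the constant of [2] comes out with no optimization and no PAC-Bayesian formalism.

### 1.2 Results Overview

Lemma 2.2 bounds one random variable, the gap between the penalized error of the selected program and the best penalized error available. Theorem 3.1 reads off from it consistency, the two no-bloat results, and the convergence rate. The proof needs no uniform law of large numbers, symmetrization lemma, or sampling without replacement. Beyond elementary probability (the inequalities of Markov and Jensen, and the Borel-Cantelli lemma), it quotes nothing.

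Consistency, the non-asymptotic bound and the convergence rate are obtained at full strength. The almost-sure statement of [2] cannot be proved as printed, for two reasons:

- It asks for $R(s)s^{(1-\alpha)/2}=O(1)$, where $R(s)$ is the weight of the penalty. The right condition is $\Omega(1)$, and this is the one used in the proof in [2].
- It asserts that the complexity converges to that of an optimal program, whereas the proof in [2] gives only an upper bound. That upper bound is the absence of bloat, and we prove it with no further hypothesis. The matching lower bound requires a minimality condition.

## 2 One Inequality for the Penalized Error

We first fix the framework, which is that of [2].

**Definition 2.1 (Penalized learning with a size limit).** *A test case is a random pair $z=(x,y)$ with $y\in\{0,1\}$. A program $P$ computes a measurable function of $x$ with values in $\{0,1\}$. Its loss $\ell(P,z)$ is $1$ if $P(x)\neq y$ and $0$ otherwise. We write $L(P)$ for its expected loss, $\hat L(P)$ for its mean loss on $s\geq3$ i.i.d. test cases, and $L^*$ for the smallest expected loss of any measurable classifier.*

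*Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be non-empty families of programs with finite VC-dimensions $V_1,V_2,\dots$, and let $\mathcal F=\bigcup_s\mathcal F_s$. Given a deterministic penalty $R(s,P)\in[0,\infty[$, let $\hat P_s$ minimize $\hat L(P)+R(s,P)$ over $\mathcal F_s$. Define*

$$\Delta_s=L(\hat P_s)+R(s,\hat P_s)-\inf_{Q\in\mathcal F_s}\big(L(Q)+R(s,Q)\big).$$

**Remark.** The family searched with $s$ test cases is written both $\mathcal F_s$ and $\mathcal F_{V_s}$ in [2], and the proof given there takes the families to be nested. As in [2], a minimizer is assumed to exist. It is chosen so that $\hat P_s(x)$ is measurable in the sample and $x$, and its penalty is measurable in the sample. Random tie-breaking is covered by conditioning on the random seed.

**Lemma 2.2 (Tail of the penalized error).** *For every $t>0$,*

$$\Pr(\Delta_s>t)\leq 2s^{2V_s}\,e^{-(s-2)t^2/2}.$$

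**Interpretation.** The best compromise between error and complexity on the test cases is nearly the best compromise on unseen data, whatever the penalty.

**Proof.** Fix $Q\in\mathcal F_s$ and let $D=L(\hat P_s)+R(s,\hat P_s)-L(Q)-R(s,Q)$. It suffices to bound $\Pr(D>t)$. Indeed, along a sequence of programs $Q$ whose penalized errors decrease to the infimum, the events $\{D>t\}$ increase to $\{\Delta_s>t\}$.

Draw an $s\times s$ table $Z=(Z_{ij})$ of i.i.d. test cases. Independently, draw independent uniform column numbers $J=(J_1,\dots,J_s)$. Then $S=(Z_{1J_1},\dots,Z_{sJ_s})$ is an i.i.d. sample, and we use it to compute $\hat L$ and $\hat P_s$. Put

$$g_P=\ell(P,\cdot)-\ell(Q,\cdot),\qquad T(P)=\sum_{i=1}^s\Big(\frac1s\sum_{j=1}^s g_P(Z_{ij})-g_P(Z_{iJ_i})\Big).$$

*First, condition on $J$ and $S$.* The program $\hat P_s$ is now fixed, and the other $s-1$ cells of each row are fresh test cases. The $i$-th term of $T(\hat P_s)$ therefore has mean $\frac{s-1}{s}\big(L(\hat P_s)-L(Q)-g_{\hat P_s}(Z_{iJ_i})\big)$. Summing,

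$$E\big[T(\hat P_s)\mid J,S\big]=(s-1)\big(L(\hat P_s)-L(Q)-\hat L(\hat P_s)+\hat L(Q)\big)\geq(s-1)D,\tag{1}$$

because $\hat L(Q)-\hat L(\hat P_s)\geq R(s,\hat P_s)-R(s,Q)$ by the choice of $\hat P_s$.

*Second, condition on $Z$ instead.* The sum $T(P)$ depends on $P$ only through its outputs on the $s^2$ cells. By Lemma A.1, $\mathcal F_s$ produces $N\leq2s^{2V_s}$ output patterns. Choose programs $P_1,\dots,P_N$ representing them, without looking at $J$. Each $T(P_k)$ is a sum of $s$ independent terms of the form $EU-U$ with $|U|\leq1$. By Lemma A.2,

$$E\big[e^{tT(\hat P_s)}\mid Z\big]\leq\sum_{k=1}^N E\big[e^{tT(P_k)}\mid Z\big]\leq2s^{2V_s}e^{st^2/2}.\tag{2}$$

Applying in turn Markov's inequality, Jensen's inequality with (1), and (2), we get

$$e^{(s-1)t^2}\Pr(D>t)\leq E\,e^{t(s-1)D}\leq E\,e^{tT(\hat P_s)}\leq2s^{2V_s}e^{st^2/2}.$$

Dividing by $e^{(s-1)t^2}$ gives the result. ■

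## 3 Consistency and Absence of Bloat

For $\delta\in\,]0,1]$, we use the same error term as [2]:

$$\epsilon(s,V,\delta)=\sqrt{\frac{4-\log\big(\delta/(4s^{2V})\big)}{2s-4}}.$$

**Theorem 3.1 (No-bloat theorem).** *In the setting of Definition 2.1, suppose that $V_s=o(\log s)$. Call the penalty vanishing if $R(s,P)\to0$ for each $P\in\mathcal F$. This holds in particular when $\sup_{P\in\mathcal F_s}R(s,P)=o(1)$.*

**Consistency:** *If the penalty is vanishing, then $L(\hat P_s)\to\inf_{P\in\mathcal F}L(P)$ almost surely.*

*Now let $R(s,P)=R(s)R'(P)$ with $R(s)>0$ and $R'(P)\geq0$, and put $R'(s)=\sup_{P\in\mathcal F_s}R'(P)$. Let $P^*\in\mathcal F$ satisfy $L(P^*)=L^*$, and let $\delta\in\,]0,1]$.*

1. **Non-asymptotic no-bloat:** *As soon as $P^*\in\mathcal F_s$, with probability at least $1-\delta$,*
$$R'(\hat P_s)\leq R'(P^*)+2\epsilon(s,V_s,\delta)/R(s).$$

2. **Almost-sure no-bloat:** *If $R(s)=\Omega(s^{-(1-\alpha)/2})$ for some $\alpha>0$, then almost surely*
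$$\limsup_{s\to\infty}R'(\hat P_s)\leq R'(P^*).$$
*If moreover the penalty is vanishing and, with $\inf\emptyset=\infty$,*
$$\inf\{L(P):P\in\mathcal F,\ R'(P)\leq c\}>L^*\quad\text{for every }c<R'(P^*),\tag{M}$$
*then almost surely $R'(\hat P_s)\to R'(P^*)$. If $R'$ has a discrete set of values, these conclusions become respectively $R'(\hat P_s)\leq R'(P^*)$ and $R'(\hat P_s)=R'(P^*)$ for all large $s$.*

3. **Convergence rate:** *With probability at least $1-\delta$,*
$$L(\hat P_s)\leq\inf_{P\in\mathcal F_s}L(P)+R(s)R'(s)+2\epsilon(s,V_s,\delta).$$

**Interpretation.** A penalty that vanishes, but more slowly than the statistical noise, prevents bloat at no asymptotic cost in accuracy. Consistency is universal when $\inf_{\mathcal F}L=L^*$ for every distribution. Condition (M) says that the optimal error cannot be approached on a smaller complexity budget than that of $P^*$.

**Remark.** The proviso $P^*\in\mathcal F_s$ in item 1 is also made in the proof in [2]. Without it, every available program could have an arbitrarily large penalty.

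**Proof.** By the definition of $\Delta_s$,

$$L(\hat P_s)+R(s,\hat P_s)\leq L(Q)+R(s,Q)+\Delta_s\qquad\text{for all }Q\in\mathcal F_s.\tag{3}$$

For $t=2\epsilon(s,V_s,\delta)$ we have $(s-2)t^2/2=4+\log(4s^{2V_s}/\delta)$, so Lemma 2.2 gives

$$\Pr\big(\Delta_s>2\epsilon(s,V_s,\delta)\big)\leq\delta/(2e^4)\leq\delta.\tag{4}$$

With $\delta=s^{-2}$, the Borel-Cantelli lemma shows that almost surely, for all large $s$,

$$0\leq\Delta_s\leq2\epsilon(s,V_s,s^{-2})=O\big(\log s/\sqrt s\big).\tag{5}$$

*Consistency.* Each $Q\in\mathcal F$ lies in $\mathcal F_s$ for large $s$. On the event (5), inequality (3) thus gives $\limsup L(\hat P_s)\leq L(Q)$ for every $Q\in\mathcal F$. Since $L(\hat P_s)\geq\inf_{\mathcal F}L$, consistency follows.

*Items 1 and 2.* Take $Q=P^*$ in (3). Since $L(\hat P_s)\geq L^*$,

$$R'(\hat P_s)\leq R'(P^*)+\Delta_s/R(s).$$

With (4), this is item 1. Under the hypothesis of item 2, (5) gives $\Delta_s/R(s)=O(s^{-\alpha/2}\log s)\to0$, hence the bound on the upper limit. If the penalty is vanishing, then $L(\hat P_s)\to L^*$. For each $c<R'(P^*)$, condition (M) then forces $R'(\hat P_s)>c$ for large $s$, which proves convergence. The discrete case follows because $R'(P^*)$ is then an isolated value of $R'$.

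*Item 3.* In (3), use $R(s,\hat P_s)\geq0$ and $R(s,Q)\leq R(s)R'(s)$, take the infimum over $Q$, and apply (4). ■

## 4 Extensions and Limits

### 4.1 Larger Search Spaces

The hypothesis $V_s\to\infty$ of [2] was not used, and $V_s=o(\log s)$ served only to estimate the right-hand side of (5). In general, that side is $O\big(\sqrt{(V_s+1)\log s/s}\big)$. The same proof therefore gives:

- items 1 and 3 with no growth condition;
- consistency when $V_s=o(s/\log s)$;
- item 2 when $V_s=o(s/\log s)$ and $(V_s+1)\log s=o(sR(s)^2)$.

### 4.2 Necessity of the Corrections

The following results are not part of the proof of Theorem 3.1. They show why item 2 has to differ from its printed form.

**Proposition 4.1 (Two counterexamples).** *There are problems with nested families, $V_s\to\infty$, $V_s=o(\log s)$, $R'$ valued in $\{1,2,3\}$, and $P^*$ of least complexity among optimal programs, in which respectively:*

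1. *$R(s)=s^{-2}$ and (M) holds, but $\Pr\big(R'(\hat P_s)>R'(P^*)\big)\to1/2$;*
2. *for any positive weights $R(s)$, almost surely $R'(\hat P_s)=1$ for all $s$, while $R'(P^*)=2$.*

**Interpretation.** The first problem satisfies the printed $O(1)$ condition and still bloats. With $R(s)=s^{-1/4}$ and $\alpha=1/2$, the second satisfies both the $O(1)$ and the $\Omega(1)$ conditions, and convergence to $R'(P^*)$ still fails.

**Proof.** Inputs are real numbers, and $x$ is uniform on $[0,1]$. We take $\mathcal F_s=\mathcal G\cup\mathcal B_s$, where $\mathcal G$ contains the constant program $P^*=0$ and is totally ordered pointwise.

The family $\mathcal B_s$ only serves to make $V_s$ grow. It consists of the indicators of the non-empty subsets of $\{2,\dots,k_s+1\}$, where $k_s$ is non-decreasing, unbounded and $o(\log s)$. These programs have complexity $3$. They agree with the cheaper program $P^*$ on $[0,1]$, so they are never selected. The family $\mathcal F_s$ shatters $k_s$ points and has at most $m+1+2^{k_s}$ patterns on $m$ points, so $V_s=k_s+O(1)$.

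For the first problem, let $y$ be a fair coin independent of $x$. Let $\mathcal G$ consist of the constants $0$ and $1$, with complexities $1$ and $2$. All programs are optimal, and (M) holds because none is cheaper than $P^*$. The constant $1$ is selected exactly when a strict majority of the labels are $1$, since it then gains at least $1/s$ in error and loses $s^{-2}$ in penalty. This event has probability tending to $1/2$.

For the second problem, let $y=0$. Let $\mathcal G$ consist of $P^*$, with complexity $2$, and the indicators of $[0,a]$ for $0<a\leq1$, with complexity $1$. Such an indicator has error $a>0$, so it is not optimal. Almost surely all test inputs are positive, and then one of these indicators has empirical error $0$. Hence $R'(\hat P_s)=1$. ■

**Proposition 4.2 (Condition (M) is necessary).** *In the setting of Theorem 3.1, suppose that (M) fails. Then there are weights $R(s)\to0$ with $R(s)\geq s^{-1/4}$ for which any sequence of minimizers satisfies $\limsup R'(\hat P_s)<R'(P^*)$ almost surely.*

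**Interpretation.** No weaker condition on the problem ensures convergence to $R'(P^*)$ for all the weights allowed in item 2.

**Proof.** As the families are nested, there are $c<R'(P^*)$ and, for large $s$, programs $Q_s\in\mathcal F_s$ with $R'(Q_s)\leq c$ and $a_s=L(Q_s)-L^*\to0$. Take $R(s)=s^{-1/4}+\sqrt{a_s}$ for these $s$, and $R(s)=1$ for the others. By (3) and (5), almost surely

$$R'(\hat P_s)\leq c+(a_s+\Delta_s)/R(s)\longrightarrow c.\qquad■$$

## 5 Conclusion

The no-bloat theorem reduces to a tail bound on one quantity, the excess penalized error. That bound comes from averaging one sum first over unseen test cases and then over the positions of the observed ones. The argument keeps the constants of [2] and allows faster-growing search spaces. It also separates the absence of bloat, which holds for any optimal $P^*$ in the search space, from exact recovery of its complexity, which needs condition (M).

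Like [2], we have studied an ideal search that minimizes the fitness exactly. If the search misses the minimum by at most a deterministic amount $\eta_s$, then (1) holds with $D-\eta_s$ in place of $D$, and Lemma 2.2 applies to $\Delta_s-\eta_s$. Bounding $\eta_s$ for actual GP runs is a separate question.

## A Two Elements of Learning Theory

Both lemmas and their proofs are classical. The first is a weak form of the lemma of Sauer [15], Shelah [16], and Vapnik and Chervonenkis [18], proved by Pajor's counting argument [14]. The second is due to Hoeffding [11].

A set $W\subset\{0,1\}^m$ *shatters* $I\subset\{1,\dots,m\}$ if its restrictions to $I$ give all of $\{0,1\}^I$. The VC-dimension of a family of programs is the largest number of inputs on which it produces every output pattern.

**Lemma A.1 (Number of output patterns).** *A family of VC-dimension $V$ produces at most $m^V+1\leq2m^V$ patterns on any list of $m\geq1$ inputs.*

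**Proof.** We show by induction on $m$ that any $W\subset\{0,1\}^m$ shatters at least $|W|$ sets. This is clear for $m=0$. For $m\geq1$, split $W$ according to its last coordinate into $W_0,W_1\subset\{0,1\}^{m-1}$. If one of them shatters $I$, then so does $W$. If both do, then $W$ also shatters $I\cup\{m\}$. So $W$ shatters at least $|W_0|+|W_1|=|W|$ sets.

When $W$ is the set of output patterns, a shattered set has at most $V$ elements. It is therefore either empty or the set of entries of one of the $m^V$ tuples of length $V$. ■

**Lemma A.2 (Exponential moment of a bounded variable).** *If $|U|\leq1$, then $E\,e^{t(EU-U)}\leq e^{t^2/2}$ for all real $t$.*

**Proof.** The function $\psi(t)=\log E\,e^{t(EU-U)}$ satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $U$ under the probability with density proportional to $e^{-tU}$, and so is at most $1$. Taylor's formula gives $\psi(t)\leq t^2/2$. ■
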